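\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf A Linear Pseudogap in On-Line Perceptron Learning\\ with Restricted Training Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the state in which on-line perceptron learning comes to rest when $p=\alpha N$ Gaussian examples in $N$ dimensions are recycled at a fixed learning rate $\eta$. We let first $N$ and then the training time go to infinity. For Rosenblatt's rule with a noise-free teacher we prove that the final distribution of stabilities has a linear pseudogap: the fraction of examples with stability below $\epsilon$ is $\epsilon^{2+o(1)}$ as $\epsilon\to0$. The training error admits no exponentially decaying bound. If each example may be corrected at most $M$ times, for any finite $M$, we also find the amplitude. Among the examples with corrections left, $(1+o(1))N\epsilon^2/\eta^2$ have stability below $\epsilon$, whatever $\alpha$, $M$ and the label noise. This is the marginal density, at which one correction provokes one more. For the uncapped rule we obtain the same amplitude under an exponential moment condition on the number of corrections per example, which we do not verify.
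\end{abstract}

\begin{center}{\small PACS: 87.10.+e, 02.50.-r, 05.65.+b}\end{center}

\tableofcontents

\section{Introduction}

When a network with $N$ inputs is trained on $p=\alpha N$ examples, each example is seen many times and the local fields over the training set cease to be Gaussian. Coolen and Saad \cite{CS} made the distribution of these fields the central object of the theory, and obtained a diffusion equation for it from a closure assumption. Heimel and Coolen \cite{HC} then used generating functionals to derive an effective process for a single example. For smooth learning rules such dynamical mean-field equations are now theorems \cite{CCM,FW}. These theorems concern bounded time intervals, while the stationary analysis of \cite{HC} needs weight decay and an unproved decoupling hypothesis.

None of this tells us what the field distribution looks like once the oldest rule, that of Rosenblatt \cite{Ros}, has finished learning. Three features put the question beyond the usual methods:
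\begin{itemize}
\item {\em The rule is discontinuous.} The Lipschitz estimates behind \cite{CCM,FW} are unavailable.
\item {\em Learning ends by freezing.} On separable data it stops after finitely many corrections \cite{Nov}. The solution reached depends on the history, and is not specified by a Gibbs measure or an optimization problem.
\item {\em The effective process has memory.} Each example feels coloured noise and a retarded response to its own past corrections, and neither kernel is known explicitly.
\end{itemize}

The equation of \cite{CS} does suggest an answer. Let $x$ be the stability of an example (its field times its label) and $E_{\rm t}$ the training error. For the perceptron rule the equation reads
\begin{equation}\label{eq:CS}
\partial_tP(x)=\frac1\alpha\Big\{\theta[\eta-x]P(x-\eta)-\theta[-x]P(x)\Big\}+\frac12\eta^2E_{\rm t}\,\partial_x^2P(x)+\mbox{drift terms}.
\end{equation}
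Mistakes are removed at rate $E_{\rm t}/\alpha$, and diffusion creates new ones at rate $\frac12\eta^2E_{\rm t}P'(0^+)$. If the two rates balance as $E_{\rm t}\to0$, the final density must behave as $P(x)\simeq2x/(\alpha\eta^2)$. This argument is only heuristic. It rests on the closure, ignores the drift and assumes the balance.

Without drift, (\ref{eq:CS}) is a one-sided form of the H\'ebraud--Lequeux model of amorphous solids \cite{HL}. For that equation a formal expansion by Sollich, Olivier and Bresch \cite{SOB} gives a frozen profile with a fixed slope at the boundary; this is the closest earlier work known to us. Linear pseudogaps have also long been observed after zero-temperature quenches of the Sherrington--Kirkpatrick model \cite{PP,EBBM,Hor}, where they are a standard example of marginal stability \cite{MW}. The power laws found by replica methods in non-convex perceptrons \cite{FSU} concern minima of an energy, and have different exponents.

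In this paper we prove that the true dynamics, memory included, organizes itself into such a state. For Gaussian inputs, with $N\to\infty$ taken before $t\to\infty$, we establish the exponent of the pseudogap for Rosenblatt's rule with a noise-free teacher. We establish the amplitude $2/(\alpha\eta^2)$, for an arbitrary teacher, whenever the number of corrections per example is capped, as in the noise-tolerant perceptrons studied in \cite{KW}. Without a cap our proof of the amplitude is conditional. The main tool is the population of examples that have never been corrected. They feel no retarded response, and their first mistakes supply noise that is fresh for every other example.

Section 2 defines the model and the effective process and states the results. In section 3 we derive the exponent, and in section 4 the amplitude. The effective process is that of \cite{HC}; its justification for our discontinuous rule is placed in an Appendix, which readers who accept it can omit.

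\section{From the Learning Rule to an Effective Process}

\subsection{Definitions}

The training set consists of $p=\alpha N$ independent standard Gaussian questions $\bxi^\mu\in\mathbb R^N$, with $\alpha>0$ fixed (rounding $p$ plays no role). The teacher has a unit weight vector $\bB$. Its answers $T^\mu=\pm1$ are drawn independently, from a fixed law that depends only on $\bB\cdot\bxi^\mu$. The teacher is {\em noise-free} if $T^\mu={\rm sgn}(\bB\cdot\bxi^\mu)$. For a student with weights $\bJ$ we put
\[
x_\mu=T^\mu\bJ\cdot\bxi^\mu,\qquad y_\mu=T^\mu\bB\cdot\bxi^\mu .
\]

Each example is {\em visited} at the times of an independent Poisson process of rate $1/\alpha$. This is random sampling with repetition, at $N$ steps per unit time. Let $n_\mu(t)$ count the corrections made on example $\mu$. Fix a cap $M\in\{1,2,\ldots,\infty\}$, and call the example {\em active} while $n_\mu<M$. A visit to an active example with $x_\mu\le0$ produces the {\em correction}
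\begin{equation}\label{eq:rule}
\bJ\to\bJ+\frac\eta N\,T^\mu\bxi^\mu .
\end{equation}
Other visits do nothing. Rosenblatt's rule is the case $M=\infty$.

The initial vector is deterministic, with $\bJ(0)\cdot\bB=R_0$ and $|\bJ(0)|^2=R_0^2+\sigma_0^2$, where $R_0$ and $\sigma_0>0$ do not depend on $N$. Dividing $\bJ$ by $\eta$, we may take $\eta=1$. We do so except in the statement of Theorem \ref{th:amp} and the comments that follow it.

\subsection{The Single-Example Process and Summary of Results}

The ingredients are a continuous function $R(t)$, a bounded measurable kernel $r(t,u)$, $u\le t$, which is Lipschitz in $t$, and a continuous centred Gaussian process $\omega$. (Bounds are required on bounded time intervals only.) Independently of $\omega$, take a variable $y$ distributed as $y_\mu$ and a Poisson process of visits of rate $1/\alpha$. Define $\Gamma$ by $\Gamma(t,u)=1+\int_u^tr(t,u')\Gamma(u',u)\,du'$, and let
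\begin{equation}\label{eq:process}
x(t)=R(t)y+\omega(t)+\kappa(t),\qquad \kappa(t)=\sum_{{\rm corrections}\ u\le t}\Gamma(t,u).
\end{equation}
Here a visit at time $t$ is a correction if $x(t^-)\le0$ and $n(t^-)<M$, and $n(t)$ counts the corrections.

Let $\Pi$ be the orthogonal projection in $L^2$ onto the closed linear span of the variables $\omega(t)$, and put $\zeta(t)=\omega(t)-\int_0^tr(t,u)\omega(u)du$. The self-consistency conditions are
\begin{equation}\label{eq:sc}
R(t)=R_0+\alpha\E[y\,n(t)],\qquad \E[\zeta(t)\zeta(t')]=\sigma_0^2+\alpha\E[n(t)n(t')],\qquad \omega(t)=\zeta(t)+\alpha\Pi n(t).
\end{equation}
The last condition says, by Gaussian integration by parts, that $r$ is the linear response of $\alpha\E n$ to the field.

\begin{proposition}\label{pr:limit}
Conditions (\ref{eq:sc}) have a solution on $[0,\infty)$, which is unique in law. For each $t$, as $N\to\infty$, the empirical distribution of $(y_\mu,x_\mu(t),n_\mu(t))$ converges weakly, in probability, to the law of $(y,x(t),n(t))$. Also $\bJ\cdot\bB\to R(t)$ and $|\bJ|^2\to R(t)^2+\E\omega(t)^2$ in probability.
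\end{proposition}

The proof is in the Appendix. Our results concern the two functions
\[
\Phi(\epsilon)=\Pb\big(x(\infty)\le\epsilon,\ n(\infty)<M\big),\qquad s(t)=\int_t^\infty\Pb\big(x(u)\le0,\ n(u)<M\big)du .
\]
By Proposition \ref{pr:limit}, $\Phi$ is the distribution function of the stabilities of active examples, in the limit $N\to\infty$ followed by $t\to\infty$. For $M=\infty$ all examples are active, and the integrand of $s$ is the training error.

\begin{theorem}[exponent]\label{th:exp}
Suppose that $M=\infty$ and the teacher is noise-free, or that $M<\infty$. Then $n(t)$ and $x(t)$ have finite limits almost surely, and
\[
\Phi(\epsilon)=\epsilon^{2+o(1)}\quad(\epsilon\downarrow0).
\]
Moreover $s(t)\to0$, but $\log s(t)=o(t)$ as $t\to\infty$.
\end{theorem}

\begin{theorem}[amplitude]\label{th:amp}
Suppose that $M<\infty$. Alternatively, suppose that $M=\infty$, that the teacher is noise-free, and that $\E e^{\lambda n(\infty)}<\infty$ for some $\lambda>0$. Then
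\[
\lim_{\epsilon\downarrow0}\frac{\Phi(\epsilon)}{\epsilon^2}=\frac1{\alpha\eta^2}.
\]
Moreover $s(t+u)/s(t)\to1$ as $t\to\infty$, for every fixed $u$.
\end{theorem}

Thus about $N\epsilon^2/\eta^2$ active examples end within $\epsilon$ of the decision boundary. To interpret this, note that one correction adds variance $\eta^2/N$ to every other stability. A diffusing population of density $2Nx/\eta^2$ loses exactly one member through the origin per such increment.

\subsection{Elementary Properties of the Effective Process}

We write $\|\cdot\|$ for the $L^2$ norm, and $c,C$ for positive constants which may depend on the model. We use three standard facts on Gaussian processes \cite{AT}: Dudley's entropy bound, the Borell--TIS concentration inequality for suprema, and Slepian's inequality. The last says that, of two centred Gaussian processes with equal variances, the one with the larger covariances is at least as likely to stay above a given barrier.

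Let $\cG_t$ be generated by the {\em history} $(n(u))_{u\le t}$. Let $\cF_t\supset\cG_t$ be generated by $y$, all visits and $(\omega(u))_{u\le t}$. The processes $\omega$ and $\zeta$ have the same closed span $\cN_t$ on $[0,t]$, and $\Pi$ maps $L^2(\cF_t)$ into $\cN_t$. By (\ref{eq:sc}), the map
\[
\iota\,\zeta(t)=\big(\sigma_0,\sqrt\alpha\,n(t)\big)
\]
extends to a linear isometry, which takes $\cN_t$ into $\mathbb R\oplus L^2(\cG_t)$. Let $\cK$ be $\alpha^{-1/2}$ times its second component. Since $\kappa=n+\int r\kappa$ and $\omega=\zeta+\int r\omega$, we have $\kappa=\cK\omega$. Therefore
\begin{equation}\label{eq:dec}
x=\zeta+n+\chi,\qquad \chi=Ry+\alpha\Pi n+\alpha\cK\Pi n .
\end{equation}
Splitting a standard normal variable at modulus $L$ gives, for all $f\in L^2$ and $L>0$,
\begin{equation}\label{eq:level}
\max\{\|\Pi f\|,|\E yf|\}\le L\,\E|f|+2e^{-L^2/8}\|f\| .
\end{equation}

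The first lemma shows that feedback cannot cancel the noise, even over an infinite time.

\begin{lemma}\label{le:shift}
Take any solution on $[0,t_*]$, $t_*\le\infty$, with $\E n(t_*)<\infty$. There is a constant $C$ such that $\|\sum_i\lambda_i\zeta(u_i)\|\le C\|\sum_i\lambda_i\omega(u_i)\|$ for all finite linear combinations.
\end{lemma}

\begin{proof}
Put $F=\sum_i\lambda_in(u_i)$ and $\Omega=\sum_i\lambda_i\omega(u_i)$, so that
\[
\iota\Omega=\Big(\sigma_0\sum_i\lambda_i,\ \sqrt\alpha F\Big)+\alpha\,\iota\Pi F .
\]
Choose $0=a_0<\dots<a_k=t_*$ such that the event $D_j$ of a correction in $(a_{j-1},a_j]$ has probability at most $\delta$. Let $F_j=\E[F|\cG_{a_j}]-\E[F|\cG_{a_{j-1}}]$.

Off $D_j$, the variable $F_j$ agrees with a $\cG_{a_{j-1}}$-measurable variable $F'$. From $\E[F_j\,{\rm sgn}F']=0$ we get
\[
\E|F_j|\le2\E[|F_j|;D_j]\le2\sqrt\delta\,\|F_j\| .
\]
By (\ref{eq:level}) we can therefore fix $\delta$, depending only on $\alpha$, so that $\|\Pi F_j\|\le\|F_j\|/(2\sqrt\alpha)$.

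Now project $\iota\Omega$ onto $L^2(\cG_{a_j})\ominus L^2(\cG_{a_{j-1}})$. The terms $\iota\Pi F_l$ with $l<j$ drop out, leaving
\[
\sqrt\alpha\,\|F_j\|\le\|\Omega\|+\tfrac12\sqrt\alpha\sum_{l\ge j}\|F_l\| .
\]
Downward induction gives $\|F_j\|\le C\|\Omega\|$ for all $j$. Since $\Pi$ annihilates constants, $\|\Pi F\|\le C\|\Omega\|$. The claim follows from $\sum_i\lambda_i\zeta(u_i)=\Omega-\alpha\Pi F$.
\end{proof}

\begin{lemma}\label{le:finite}
Under the assumptions of Theorem \ref{th:exp}, $\|n(\infty)\|<\infty$. For the noise-free teacher the bound is independent of $M$.
\end{lemma}

\begin{proof}
Only the noise-free case, where $y>0$, needs proof. We follow Novikoff \cite{Nov}, and write $n=n(t)$. A correction increases $|\bJ|^2$ by at most $|\bxi^\mu|^2/N^2$, so Proposition \ref{pr:limit} gives $R(t)^2+\|\omega(t)\|^2\le C+\alpha\E n$. By (\ref{eq:sc}) and (\ref{eq:level}),
\[
\|\omega(t)-\omega(0)\|\ge\sqrt\alpha\|n\|-\alpha\|\Pi n\|\ge\tfrac12\sqrt\alpha\|n\|-C\,\E n .
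\]
Also $\E n\le\beta^{-1}\E[yn]+\Pb(y\le\beta)^{1/2}\|n\|$. Taking $\beta$ small we find
\[
\|n\|\le C\big(\|\omega(t)-\omega(0)\|+|R(t)-R_0|\big)\le C(1+\|n\|^{1/2}),
\]
which bounds $\|n\|$ uniformly in $t$ and $M$.
\end{proof}

From now on we adopt the assumptions of Theorem \ref{th:exp}. Let $m(t)=n(\infty)-n(t)$ be the number of future corrections. Since visits have rate $1/\alpha$, we have $s(t)=\alpha\E m(t)$. We also need
\[
s_1(t)=\alpha\Pb\big(n(t)=0<n(\infty)\big),\qquad v(t)=\alpha\E m(t)^2,\qquad s_1\le s\le v .
\]
These functions are continuous and tend to zero. They decrease strictly, because a first visit can occur in any interval and $\omega(t)$ has positive variance by Lemma \ref{le:shift}.

Let $a<b$ and $\Delta=s(a)-s(b)$. Taking $L^2$ of order $\log(2+1/\Delta)$ in (\ref{eq:level}) gives
\begin{equation}\label{eq:incr}
|R(b)-R(a)|+\|\Pi(n(b)-n(a))\|\le C\Delta^{0.99}.
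\end{equation}
Dyadic chaining in the variable $s$ shows that each of the three terms $\chi'$ of $\chi$ in (\ref{eq:dec}) obeys
\begin{equation}\label{eq:chain}
\Big\|\sup_{t\ge a}|\chi'(t)-\chi'(a)|\Big\|\le Cs(a)^{0.99}.
\end{equation}
Since $\|\zeta(b)-\zeta(a)\|^2\le v(a)-v(b)$, we also have
\begin{equation}\label{eq:zeta}
\Pb\Big(\sup_{t\ge a}|\zeta(t)-\zeta(a)|>\lambda\Big)\le Ce^{-c\lambda^2/v(a)} .
\end{equation}
Hence $R$, $\zeta$, $\omega$, $\kappa$ and $x$ all converge as $t\to\infty$, almost surely.

\paragraph{Admissible shifts.}
By Lemma \ref{le:shift} and duality, for every $h_0\in\mathbb R$ and $f\in L^2$ the function
\begin{equation}\label{eq:h}
h(t)=h_0+\E[f\,n(t)]
\end{equation}
has the form $\E[g\,\omega(t)]$, with $g$ in the closed span of $\omega$ and $\|g\|\le C(|h_0|+\|f\|)$. We call $\|g\|$ the {\em cost} of $h$. By the Cameron--Martin theorem, the law of $\omega+h$ has density $e^{g-\|g\|^2/2}$ with respect to that of $\omega$.

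Put $\Lambda(\cA)=\sqrt{2\log(1/\Pb(\cA))}$. H\"older's inequality, optimized over the exponent, gives the following rule. If, whenever $\cA$ occurs, $\cA'$ occurs after replacing $\omega$ by $\omega+h$ (with $R$, $\Gamma$, $y$ and the visits unchanged), then
\begin{equation}\label{eq:CM}
\Lambda(\cA')\le\Lambda(\cA)+{\rm cost}(h).
\end{equation}
An important choice is $h_0=0$ with $f\ge0$ supported on $\{n(a)=0\}$. Then $h$ vanishes on $[0,a]$ and is non-decreasing. This is how first mistakes provide fresh noise.

\section{The Exponent of the Pseudogap}

\subsection{Examples That Approach the Boundary without Being Corrected}

Until its first correction an example has stability $x^0(t)=R(t)y+\omega(t)$. Put $V(t)=x^0(t)-x^0(\infty)$. For large $j$ define $t_j$ by $v(t_j)=4^{-j}$. Let $\pi_j=e^{-(t_{j+1}-t_j)/\alpha}$ be the probability of no visit in $[t_j,t_{j+1}]$. Let $\cE_j$ be the event that
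\[
V\ge2^{-j}\mbox{ at $t_j$ and at all earlier visits},\qquad V\ge-2^{-j}\mbox{ on }[t_j,\infty).
\]

\begin{lemma}\label{le:pers}
Let $I$ be $(-2^{-j},0)$ or $(2^{-j},2^{1-j})$. Then, as $j\to\infty$,
\[
\log\Pb\big(\cE_j,\ x^0(\infty)\in I\big)\ge-j\log4+c\sum_{l<j}\pi_l-o(j).
\]
\end{lemma}

\begin{proof}
{\em Step 1: comparison with Brownian motion.} The process $Z(t)=\zeta(t)-\zeta(\infty)$ has variance $v(t)$, and
\[
\E Z(t)Z(t')=\alpha\E\,m(t)m(t')\ge v(\max\{t,t'\}).
\]
Fix $i<j$. Let $\cA$ be the event obtained from $\cE_j$ by replacing $V$ with $Z$ and ignoring visits before $t_i$. By Slepian's inequality, applied given the visits, $\Pb(\cA)$ is at least the probability of the same event for $W(v(t))$, where $W$ is standard Brownian motion.

Put $b(u)=2^jW(4^{-j}u)-1$. For the Brownian event it suffices that:
\begin{itemize}
\item $b\ge-2$ on $[0,1]$;
\item $b(4^k)>0$ for $0\le k\le j-i$;
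\item $b>0$ throughout $[4^k,4^{k+1}]$ whenever $[t_{j-k-1},t_{j-k}]$ contains a visit.
\end{itemize}
Let $\varphi$ be the standard normal density. By reflection, the first condition leaves $b(1)$ a density of at least $\frac12\varphi(z+1)$ at $z>0$. Again by reflection, the transition weight from $z$ to $z'$ over $[4^k,4^{k+1}]$ is at least $g^0(z,z')(1+\pi_{j-k-1}e^{-zz'/4^k})$, where $g^0$ is the heat kernel killed at zero.

Now $g^0(z,z')z'/z$ is the kernel of the three-dimensional Bessel process $X$. Start $X$ at $0$, and let $q$ be the density of $X_1$. Then
\[
\Pb(\cA)\ge\E\left[\frac{\varphi(X_1+1)\,X_1}{2q(X_1)\,X_{4^{j-i}}}\prod_{k=0}^{j-i-1}\Big(1+\pi_{j-k-1}e^{-X_{4^k}X_{4^{k+1}}/4^k}\Big)\right].
\]
Jensen's inequality and the scale invariance of $X$ give, with absolute constants,
\begin{equation}\label{eq:A}
\log\Pb(\cA)\ge-j\log2+c\sum_{i\le l<j}\pi_l-C .
\end{equation}

{\em Step 2: the feedback terms.} We have $V(t)=Z(t)+(R(t)-R(\infty))y-\alpha\Pi m(t)$. Let $\Xi$ be the Gaussian family consisting of $\omega(\infty)$ and the variables $\alpha\Pi m(t)/s(t)^{3/4}$, $t\ge0$. By (\ref{eq:incr}) the latter are H\"older continuous in $L^2$ as functions of $s$. So $\Xi$ is precompact and $\E\sup|\Xi|<\infty$.

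Let $P_i$ project onto the closed span of $\{Z(t):t\ge t_i\}$. These spans decrease to $\{0\}$, because $\iota$ maps them to functions supported on $\{m(t_i)>0\}$. Given $\delta\in(0,1)$, we can thus fix $i$ so that every member of $P_i\Xi$ has norm at most $\delta$. By Borell--TIS, for large $j$,
\[
\Pb\big(\sup|P_i\Xi|>4\delta\sqrt j\big)\le e^{-7j}\ll\Pb(\cA).
\]
Both $y$ and $(1-P_i)\Xi$ are independent of $\cA$. Since $Z$ has non-negative covariances, Slepian's inequality shows that conditioning on $\cA$ does not decrease the probability that $Z\ge-L$ on $[0,t_i]$. For a large constant $L$ and large $j$, there is therefore an event of probability at least $\frac12\Pb(\cA)$ on which $\cA$ holds and
\begin{equation}\label{eq:good}
Z\ge-L\mbox{ on }[0,t_i],\qquad |V-Z|\le5\delta\sqrt j\,s^{3/4}\mbox{ at all times},\qquad |x^0(\infty)|\le5\delta\sqrt j .
\end{equation}

{\em Step 3: a cheap shift.} Define $a_k$ by $s(a_k)=2^{-k}s(0)$, and put $f=C\sum_{k\ge0}2^{k/4}\one\{m(a_k)>0\}$. Then $f\in L^2$. The function $h(t)=\E[f\,m(t)]$ has the form (\ref{eq:h}), vanishes at infinity, and satisfies $h\ge s^{3/4}$ if $C$ is large. It does not depend on $\delta$.

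Adding $6\delta\sqrt j\,h$ to $\omega$ leaves $x^0(\infty)$ unchanged. On (\ref{eq:good}) it makes $V\ge Z+\delta\sqrt j\,s^{3/4}$, so that $\cE_j$ holds when $j$ is large.

By the pigeonhole principle, there is an $h_0$ with $|h_0|\le6\delta\sqrt j$ such that $x^0(\infty)+h_0\in I$ on a sub-event of probability at least $2^{-j}\Pb(\cA)/j$. Adding the constant $h_0$ does not affect $V$. The total shift costs at most $C\delta\sqrt j$, and the sub-event has $\Lambda\le C\sqrt j$. By (\ref{eq:CM}) the logarithm of the probability drops by at most $C\delta j$. Combine this with (\ref{eq:A}) and let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:exp}}

Take $I=(-2^{-j},0)$. On the event of Lemma \ref{le:pers} there is no correction up to $t_j$. There is one later, since $x^0(\infty)<0$. The probability of the event is thus at most $s_1(t_j)/\alpha\le4^{-j}/\alpha$. Comparing the two bounds gives
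\begin{equation}\label{eq:comp}
s_1(t)=s(t)^{1+o(1)},\qquad v(t)=s(t)^{1+o(1)},\qquad \sum_{l<j}\pi_l=o(j).
\end{equation}
Fix $\gamma<1$, and define $a'<a$ by $s(a')=s(a)^\gamma$. By (\ref{eq:comp}), $[a',a]$ contains at least $c\log(1/s(a))$ of the intervals $[t_l,t_{l+1}]$, and the average of their $\pi_l$ tends to zero. Jensen's inequality then gives
\begin{equation}\label{eq:slow}
\frac{a-a'}{\log(1/s(a))}\to\infty\qquad(a\to\infty).
\end{equation}
In particular $\log s(t)=o(t)$.

Next take $I=(2^{-j},2^{1-j})$. Now no correction ever occurs, so
\begin{equation}\label{eq:lower}
\Pb\big(n(\infty)=0,\ x(t_j)\ge2^{-j},\ x(\infty)\le2^{1-j}\big)\ge4^{-j-o(j)} .
\end{equation}
Hence $\Phi(\epsilon)\ge\epsilon^{2+o(1)}$.

For the upper bound choose $a$ with $s_1(a)=\alpha\epsilon^2$. By (\ref{eq:comp}), $\Pb(m(a)>0)\le\epsilon^{2-o(1)}$. Let $f=\one\{n(a)=0<n(\infty)\}$ and $h(t)=-2\E[f\,n(t)]/\epsilon$. This shift has bounded cost, vanishes on $[0,a]$, and has $h(\infty)\le-2\epsilon$.

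Apply it on the event $\cA=\{m(a)=0,\ n(a)<M,\ x(\infty)\le\epsilon\}$. The history up to $a$ is unchanged. Without a further correction the stability would tend to a negative limit, so the shifted example must have $m(a)>0$. By (\ref{eq:CM}), $\Pb(\cA)\le\epsilon^{2-o(1)}$. Finally $\Phi(\epsilon)\le\Pb(\cA)+\Pb(m(a)>0)$, which completes the proof.\qed

\section{The Amplitude of the Pseudogap}

We now assume that $n(\infty)$ has an exponential moment, which is automatic for $M<\infty$. Throughout, $a$ is a large time, $s=s(a)$, and $\tau\le\infty$ is the first correction after $a$. The relevant examples have $x(a)$ of order $\sqrt s$, and form a fraction of order $s$. All errors must therefore be controlled on this rare population. The numerical exponents below are chosen for convenience.

\subsection{Deep and Repeated Mistakes}

Let ${\rm osc}(a)$ be the oscillation of $x-n$ on $[a,\infty)$. By (\ref{eq:chain}), (\ref{eq:zeta}) and (\ref{eq:comp}),
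\begin{equation}\label{eq:osc}
\Pb({\rm osc}(a)>\lambda)\le Cs^{1.98}/\lambda^2\qquad(s^{0.49}\le\lambda\le1).
\end{equation}

\begin{lemma}\label{le:deep}
For $s^{0.4}\le\lambda\le1$, the probability that $x(t)<-\lambda$ and $n(t)<M$ for some $t\ge a$ is at most $Cs^{1.96}/\lambda^2$. Outside an event of probability $Cs^{1.96}$ we have $x\ge\frac12$ on $[\tau,\infty)$. Also $\E[m(a)^2;m(a)\ge2]\le Cs^{1.9}$.
\end{lemma}

\begin{proof}
Define $a'$ by $s(a')=s^{0.99}$. By (\ref{eq:osc}) we may assume ${\rm osc}(a')\le\lambda$. On the event in the first claim, $x$ is then negative throughout $[a',t]$, so every visit in $(a',a]$ is a correction. By (\ref{eq:slow}), for any fixed $L$, there are more than $L\log(1/s)$ such visits except with probability $O(s^2)$. For large $L$, the exponential moment gives $\Pb(n(\infty)>L\log(1/s))=O(s^2)$. This proves the first claim.

Taking $\lambda=\frac14$, we may assume that $x(\tau^-)\ge-\frac14$ and ${\rm osc}(a)\le\frac14$. The unit jump at $\tau$ then gives the second claim. It implies $\Pb(m(a)\ge2)\le Cs^{1.96}$, and the third claim follows from H\"older's inequality.
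\end{proof}

Consequently $v(a)=s+O(s^{1.9})$. For $t,t'\ge a$, (\ref{eq:sc}) gives
\begin{equation}\label{eq:cov}
\E\big[(\zeta(t)-\zeta(a))(\zeta(t')-\zeta(a))\big]=s-s(\min\{t,t'\})+O(s^{1.9}).
\end{equation}

\subsection{Loss of Memory near the Decision Boundary}

Estimate (\ref{eq:chain}) is not enough, because the memory term might be concentrated on the examples near the boundary. We exclude this by showing that the history of an example cannot predict that it is there. Put
\[
d=s^{0.4},\qquad \cA=\{x(a)\le d,\ n(a)<M\}.
\]

\begin{lemma}\label{le:deloc}
For every $\cH\in\cG_a$ we have $\Pb(\cA\cap\cH)\le s^{0.09}\,\Pb(\cH)+Cs^{1.16}$.
\end{lemma}

\begin{proof}
Define $a'$ by $s(a')=s^{0.6}$. By Lemma \ref{le:deep}, applied at $a$ and at $a'$, the event $\cA$ differs by probability at most $Cs^{1.16}$ from
\[
\cA'=\{|x(a)|\le d,\ n(a)=n(a')<M\}.
\]
Let $f=\one\{n(a')=0<n(a)\}$. By (\ref{eq:comp}), $\alpha\E f=s_1(a')-s_1(a)=s^{0.6+o(1)}$. The shift
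\[
h(t)=3d\,\E[f\,n(t)]\big/\E[f\,n(a)]
\]
is non-negative, vanishes on $[0,a']$, and has $h(a)=3d$. Its cost is at most $Cd/\sqrt{\E f}=s^{0.1-o(1)}$.

For integers $0\le k\le s^{-0.095}$ the shift $kh$ costs at most $1$. On $\cA'$ it leaves the history on $[0,a]$ unchanged, since it only raises the stability at visits that were not corrections. So it carries $\cA'\cap\cH$ into
\[
\cH_k=\cH\cap\{|x(a)-3kd|\le d\}.
\]
If $\Pb(\cA'\cap\cH)\le s^2$ there is nothing to prove. Otherwise (\ref{eq:CM}) gives $\Pb(\cH_k)\ge s^{o(1)}\Pb(\cA'\cap\cH)$, uniformly in $k$ and $\cH$. The $\cH_k$ are disjoint subsets of $\cH$, and summing over $k$ proves the lemma.
\end{proof}

For $t\ge a$ let $\bar\kappa(t)$ be the sum in (\ref{eq:process}) restricted to corrections up to time $a$, and put $\bar x=Ry+\omega+\bar\kappa$. Thus $x=\bar x$ on $[a,\tau)$.

\begin{lemma}\label{le:BM}
On an enlarged probability space there is a Brownian motion $W$, independent of $\cF_a$, such that the following hold outside an event of probability $Cs^{1.03}$:
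\begin{itemize}
\item[(i)] on $\cA$, $\ |\bar x(t)-x(a)-W(s-s(t))|\le s^{0.51}$ for all $t\ge a$;
\item[(ii)] if $x(a)>d$, then $x>d/2$ on $[a,\infty)$;
\item[(iii)] $x\ge\frac12$ on $[\tau,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (iii) is in Lemma \ref{le:deep}. By (\ref{eq:osc}), part (ii) fails with probability at most $Cs^{1.18}$. Hence Lemma \ref{le:deloc} also holds with $\{\tau<\infty\}$ in place of $\cA$.

Let $q=\Pb(\tau<\infty|\cG_a)$, and apply that bound to $\cH=\{q>2s^{0.09}\}$. It gives $\E[q;\cH]\le\frac12\E[q;\cH]+Cs^{1.16}$. As $\E q\le s/\alpha$, we conclude that
\begin{equation}\label{eq:q}
\Pb(q>\tfrac12)\le Cs^{1.16},\qquad \E q^2\le Cs^{1.09}.
\end{equation}

{\em The memory term.} The event $\cH=\{\sup_{t\ge a}|\bar\kappa(t)-\kappa(a)|>s^{0.52}\}$ belongs to $\cG_a$. On $\{\tau=\infty\}$ the increments of $\bar\kappa$ are those of $\kappa-n=\alpha\cK\Pi n$. So (\ref{eq:chain}) gives $\Pb(\cH,\tau=\infty)\le Cs^{0.94}$. Then
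\[
\Pb(\cH)\le2\Pb(\cH,\tau=\infty)+\Pb(q>\tfrac12)\le Cs^{0.94},
\]
and Lemma \ref{le:deloc} improves this to $\Pb(\cA\cap\cH)\le Cs^{1.03}$.

{\em The Gaussian terms.} By (\ref{eq:chain}) and their Gaussian tails, the increments of $Ry$ and $\alpha\Pi n$ after $a$ stay below $s^{0.52}$, except with a probability smaller than any power of $s$.

Write $\zeta(t)-\zeta(a)=\zeta_1(t)+\zeta_2(t)$, with $\zeta_1$ the projection onto $\cN_a$. Then $\zeta_2$ is independent of $\cF_a$. The isometry $\iota$, (\ref{eq:q}) and Lemma \ref{le:deep} give
\[
\|\zeta_1(t)\|^2\le\alpha\big\|\E[m(a)|\cG_a]\big\|^2\le Cs^{1.09}.
\]
By (\ref{eq:cov}), the covariance of $\zeta_2$ is within $Cs^{1.09}$ of that of $W(s-s(t))$.

Take $k=\lceil s^{-0.045}\rceil$ times equally spaced in $s(t)$. At these times the two covariance matrices differ by $O(ks^{1.09})$ in operator norm, so their square roots differ by $O((ks^{1.09})^{1/2})$. Represent both vectors through one standard Gaussian vector, independent of $\cF_a$, and complete $W$ with independent Brownian bridges.

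The Gaussian process $\zeta(t)-\zeta(a)-W(s-s(t))$ then has variance $O(s/k+ks^{1.09})=O(s^{1.045})$ at all times. The variances of its increments are at most twice the decrements of $v+s$. By Dudley's bound and Borell--TIS its supremum in modulus is below $s^{0.52}$, again up to a probability smaller than any power of $s$. Adding the four errors proves (i).
\end{proof}

\subsection{A Monotonicity Formula}

We describe the population near the boundary by the rescaled measure
\[
\rho_s(dz)=s^{-1}\,\Pb\big(x(a)/\sqrt s\in dz,\ n(a)<M\big).
\]

\begin{lemma}\label{le:mass}
$\rho_s((-\infty,L])\le CL^2$ for all $L\ge1$ and all small $s$.
\end{lemma}

\begin{proof}
For $s<s_0$ let $G(s)$ be the probability that $x(t)\le\sqrt s$ and $n(t)<M$ for some $t\ge a$. Put $G(s)=1$ for $s\ge s_0$. Then $s\rho_s((-\infty,L])\le G(L^2s)$, so it suffices to show that $G(s)\le Cs$.

Fix $k_0\ge2$ and apply Lemma \ref{le:BM}, discarding its exceptional event. An active example with $x(a)\le2^{k_0}\sqrt s$ is corrected if $W(s)<-(2^{k_0}+1)\sqrt s$. Since $\Pb(\tau<\infty)\le s/\alpha$, such examples have probability at most $C_{k_0}s$. An example with $x(a)\in(2^k,2^{k+1}]\sqrt s$ reaches the level $\sqrt s$ only if $\min_{[0,s]}W\le-(2^k-2)\sqrt s$. Thus, for $s<s_0$ and $s_0$ small,
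\[
G(s)\le C_{k_0}s+\sum_{k\ge k_0}2e^{-4^k/8}\,G(4^{k+1}s).
\]
Choose $k_0$ with $\sum_{k\ge k_0}2\cdot4^{k+1}e^{-4^k/8}\le\frac12$. The finite quantity $\bar G=\sup_{s'\ge s}G(s')/s'$ then obeys $\bar G\le\max\{1/s_0,\,C_{k_0}+\bar G/2\}$.
\end{proof}

Now measure stabilities in units of $\sqrt s$, and use $u=1-s(t)/s\in[0,1]$ as the time. Then $W$ is again a standard Brownian motion, and the error in Lemma \ref{le:BM} is $\beta=s^{0.01}$. The exceptional event has mass $O(s^{0.03})$ in the normalization of $\rho_s$. By Lemma \ref{le:mass}, bounded functions with a Gaussian upper tail are uniformly $\rho_s$-integrable. In particular the region $z>d/\sqrt s$ contributes negligibly to all the integrals below.

Let $H_z$ be the first time at which $z+W\le0$. For $z>0$ its density is
\[
\psi_u(z)=\max\{z,0\}\,(2\pi u^3)^{-1/2}e^{-z^2/2u}.
\]
We probe the slope of the distribution at scale $\sqrt s$ with
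\[
S(s)=\int\psi_1\,d\rho_s\le C .
\]
Weighting with a backward solution of the heat equation is the usual source of parabolic monotonicity formulae \cite{Str}. Here it will show that the slope can essentially only grow as learning proceeds.

\begin{lemma}\label{le:mono}
$S(s)$ has a positive limit as $s\to0$. For fixed $\lambda\in(0,1)$, the time $b$ defined by $s(b)=\lambda s$ satisfies $b-a\to\infty$.
\end{lemma}

\begin{proof}
By scaling, $S(\lambda s)=s^{-1}\E[\psi_\lambda(x(b)/\sqrt s);\,n(b)<M]$. By the Markov property,
\[
\E[\psi_\lambda(z+W(1-\lambda));\,H_z>1-\lambda]=\psi_1(z).
\]
Hence $g_\lambda(z)=\E\psi_\lambda(z+W(1-\lambda))-\psi_1(z)$ is the contribution of the paths that touch $(-\infty,0]$. It is continuous and strictly positive.

By Lemma \ref{le:BM}, an example starting from $z$ is not corrected in $(a,b]$ if $H_{z-\beta}>1-\lambda$. It is also not corrected if it is not visited in $(a,b]$, an independent event of probability $e^{-(b-a)/\alpha}$. In both cases its stability at time $b$ is within $2\beta$ of $z-\beta+W(1-\lambda)$. The functions $\psi_\lambda$, $\psi_1$ and $g_\lambda$ are Lipschitz, and their derivatives have Gaussian tails. Therefore
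\begin{equation}\label{eq:mono}
S(\lambda s)\ge S(s)+e^{-(b-a)/\alpha}\int g_\lambda\,d\rho_s-C_\lambda s^{0.01},
\end{equation}
with $C_\lambda$ bounded for $\lambda\in[\frac14,\frac12]$. Iteration gives $S(s')\ge S(s)-Cs^{0.01}$ for all $s'\le s/2$. So the bounded function $S$ converges.

To see that the limit is positive, take $a=t_j$, so that $s\le4^{-j}\le2s$. By (\ref{eq:lower}) and Lemma \ref{le:BM},
\[
s^{o(1)}\le\int_{z\ge1}\Pb(z+W(1)\le3)\,\rho_s(dz)+Cs^{0.03}.
\]
The integrand is at most $Ce^{-z^2/3}\le C\psi_1(z)^{1/2}e^{-z^2/12}$. The Cauchy--Schwarz inequality and Lemma \ref{le:mass} give $S(s)\ge s^{o(1)}$. For large $j$ this exceeds $2Cs^{0.01}$, and positivity of the limit follows.

Consequently $\rho_s([0,L])\ge c$ for some fixed $L$, and so $\int g_\lambda d\rho_s\ge c_\lambda>0$. Since $S(\lambda s)-S(s)\to0$, inequality (\ref{eq:mono}) forces $b-a\to\infty$.
\end{proof}

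\subsection{Flux Balance and Proof of Theorem \ref{th:amp}}

The statement $b-a\to\infty$ is equivalent to the second assertion of the theorem. It also shows that each fixed subinterval of $(0,1)$ in rescaled time contains a visit with probability tending to one. The boundary therefore becomes absorbing, as we now verify.

Outside the exceptional event, an example starting from $z$ is not corrected before $H_{z-\beta}$. Fix $\theta>0$. Within time $\theta$ after $H_{z-\beta}$, the Brownian path stays more than $\theta'$ below its value at $H_{z-\beta}$ during some interval of length $\theta'$. The probability of this tends to one as $\theta'\to0$, uniformly in $z$. For small $s$ we have $2\beta<\theta'$, and with high probability that interval contains a visit. A correction then occurs by time $H_{z-\beta}+\theta$, provided this is less than $1$.

The densities of $H_z$ on $[\frac14,2]$, and of $z+W(1)$, are bounded uniformly in $z$. So we may let $s\to0$ and then $\theta\to0$. For fixed $\delta\in(0,\frac12)$ and $s(b)=\delta s$, Lemmas \ref{le:BM} and \ref{le:mass} give
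\begin{align}
s^{-1}\Pb(b<\tau<\infty)&=\int\Pb(1-\delta<H_z<1)\,\rho_s(dz)+o(1),\label{eq:f1}\\
s^{-1}\Phi(\sqrt{\delta s})&=\int\Pb\big(H_z>1,\ z+W(1)\le\sqrt\delta\big)\,\rho_s(dz)+o(1).\label{eq:f2}
\end{align}
Both integrands vanish for $z\le0$. For $z>0$ they equal, respectively,
\[
\int_{1-\delta}^1\psi_u(z)\,du\qquad\mbox{and}\qquad\int_0^{\sqrt\delta}[\varphi(z-w)-\varphi(z+w)]\,dw ,
\]
and each of these is $\delta\psi_1(z)+O(\delta^2e^{-z^2/4})$. The right-hand sides of (\ref{eq:f1}) and (\ref{eq:f2}) thus differ by $O(\delta^2)+o(1)$.

Self-consistency fixes the left-hand side of (\ref{eq:f1}). By Lemma \ref{le:deep} it equals $s^{-1}\E m(b)+o(1)=\delta/\alpha+o(1)$. Putting $\epsilon^2=\delta s$, we obtain
\[
\limsup_{\epsilon\downarrow0}\big|\Phi(\epsilon)/\epsilon^2-1/\alpha\big|\le C\delta .
\]
Letting $\delta\to0$ and restoring $\eta$ completes the proof.\qed

\section{Discussion}

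We have described the edge of the field distribution that perceptron learning leaves behind on a restricted training set. The mechanism is visible in (\ref{eq:mono}). As long as corrections lag behind the noise, examples cross the boundary and return, and the slope of the distribution steepens. The slope is bounded, so the lag must disappear. The boundary is then absorbing, and the identity between the number of corrections and the variance they generate fixes the slope. The drift terms of (\ref{eq:CS}), which carry all the replica calculation of \cite{CS}, have no effect on this amplitude.

Our analysis falls short in three respects. Firstly, for $M=\infty$ the amplitude is conditional. The exponential moment enters only in Lemma \ref{le:deep}. It excludes very rare examples that the memory term pushes far to the wrong side, and whose slow repair would act as an external noise source. Our $L^2$ bounds do not rule these out. For the noise-free teacher, Lemma \ref{le:finite} does show that a cap $M$ is reached by only a fraction $O(M^{-2})$ of the examples.

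Secondly, we take $N\to\infty$ before $t\to\infty$. The limiting state is marginal, and we have not proved that it coincides with the state at the halting time of a large finite system. Thirdly, our inputs are Gaussian, whereas those of \cite{CS} are binary.

Finally, the analogy with \cite{SOB} suggests that the training error generically decays as $t^{-2}$. Proving this would require control of the next term in the expansion of $\Phi$.

\appendix
\section{Derivation of the Effective Process}

We prove Proposition \ref{pr:limit} on a fixed interval $[0,t_*]$; by uniqueness the solutions for different $t_*$ are consistent. Constants may depend on $t_*$. As in \cite{CCM,FW} we discretize time, and we use the Gaussian conditioning method of \cite{Bol,BM}. We do not compare the true trajectory with a discretized one. Instead we reproduce it exactly, by supplying a discretized algorithm with a short list of exceptional visits.

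Write $\bra f\ket=p^{-1}\sum_\mu f_\mu$ and $\|f\|_p^2=\bra f^2\ket$. Let $\nu_\mu$ be the number of visits to example $\mu$ in $[0,t_*]$. The components of the $T^\mu\bxi^\mu$ orthogonal to $\bB$ form a standard Gaussian $p\times(N-1)$ matrix $Y$, independent of the $y_\mu$. We have
\[
R=R_0+\alpha\bra yn\ket,\qquad \bJ^\perp=\bJ^\perp(0)+Y^{\rm T}n/N,\qquad x=Ry+Y\bJ^\perp .
\]
With probability tending to one, $\|Y\|_{\rm op}\le C\sqrt N$ and $\bra\nu^4\ket+\bra y^4\ket\le C$. Counting visits then gives, uniformly in $t,t'$,
\begin{equation}\label{eq:mod}
|\bJ(t)-\bJ(t')|^2+\|x(t)-x(t')\|_p^2\le C\|n(t)-n(t')\|_p^2\le C|t-t'|+o(1).
\end{equation}

\subsection{Few Visits Are Borderline}

There is a $c>0$, and for each $\varrho>0$ a $\beta>0$, such that with probability tending to one
\begin{equation}\label{eq:anti}
|\bJ^\perp(t)|\ge c,\qquad\bra\one\{|x(t)|\le\beta\}\ket\le\varrho\qquad\mbox{for all }t\le t_* .
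\end{equation}
To prove this, condition on $y$ and the visits, and fix one of the at most $\prod_\mu(1+\nu_\mu)\le e^{Cp}$ possible vectors $n$.

If $\|n\|_p$ is below a small constant $c_1$, the bound on $\|Y\|_{\rm op}$ gives $|\bJ^\perp|\ge\sigma_0/2$. Otherwise $\bJ^\perp$ is Gaussian, with variance at least $\alpha c_1^2/N$ in each direction, so $\Pb(|\bJ^\perp|\le c)\le(Cc/c_1)^{N-1}$.

Given $Y^{\rm T}n$, the vector $x$ is Gaussian, with covariance $|\bJ^\perp|^2$ times the projection orthogonal to $n$. If $|\bJ^\perp|\ge c$, then $k$ specified coordinates all lie in $[-\beta,\beta]$ with probability at most $(C\beta/c)^{k-1}$. A union bound over $n$, and over sets of $k=\lceil\varrho p\rceil$ coordinates, proves (\ref{eq:anti}).

Divide $[0,t_*]$ into $K$ blocks of length $\delta$, and write $n_k,x_k,\ldots$ for values at time $k\delta$. Call a visit to $\mu$ in the block $(k\delta,(k+1)\delta]$ {\em exceptional} if the truth value of $x_\mu\le0$ at that visit differs from its value at time $k\delta$.

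Visits arrive at constant rate, independently of the past. By (\ref{eq:mod}) and (\ref{eq:anti}), the expected number of exceptional visits is therefore at most $Cp(\varrho+\delta/\beta^2)+o(p)$. So there is $\varrho_\delta\to0$ such that, with probability at least $1-\varrho_\delta-o(1)$, there are at most $\varrho_\delta p$ of them. Given the visits, the set $\cS$ of exceptional visits then has at most $e^{h_\delta p}$ possible values, where $h_\delta\to0$ as $\delta\to0$.

From here on, $o(1)$ denotes a quantity that tends to zero in probability, uniformly in the grid indices, as $N\to\infty$ and then $\delta\to0$.

\subsection{Gaussian Conditioning}

Fix a candidate set $\cS$. Consider the algorithm that decides each block from the signs at its start, reversed on $\cS$. It computes $n_{k+1}$ from $x_0,\ldots,x_k$. For the correct $\cS$ it reproduces the true values at the grid times.

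Put $e_0=\bJ^\perp(0)/\sigma_0$, $w_0=Ye_0$ and $U_0=0$. At step $k\ge1$, let $U_k$ be the Gram--Schmidt vector obtained from $n_k$, with $\|U_k\|_p=1$. Let $e_k$ be the unit vector obtained from $Y^{\rm T}U_k$ by orthogonalizing against the earlier $e_j$. If $n_k$ adds no new direction, the index $k$ is omitted from all coefficient vectors below, and $w_k$ is an auxiliary independent Gaussian vector.

Reveal $Ye_0,Y^{\rm T}U_1,Ye_1,\ldots$ in turn. At each stage $Y$ remains standard Gaussian between the orthogonal complements of the directions already used. Hence
\[
Ye_k=\alpha^{-1/2}\theta_kU_k+w_k-p^{-1/2}\sum_{j\le k}g_{jk}U_j .
\]
Here $N\theta_k^2$ is chi-squared with $N-O(K)$ degrees of freedom, and the $w_k$ are independent standard Gaussian vectors in $\mathbb R^p$. The $g_{jk}$ are auxiliary standard normals, which supply the components of $w_k$ along the $U_j$. We use the same $g_{jk}$ for every $\cS$.

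The bounds $|\theta_k-1|\le C\sqrt{h_\delta}$ and $\sup_{|\lambda|=1}\|\sum_j\lambda_jw_j\|_p\le C$ fail with probability $O(Ke^{-2h_\delta p})$. So they hold for all $\cS$ at once, and in particular for the true run.

Write $\bJ_k^\perp=\sum_{j\le k}c_{kj}e_j$ and $\omega_k=\sum_jc_{kj}w_j$. Then, exactly,
\begin{equation}\label{eq:grid}
x_k=R_ky+\omega_k+\kappa_k,\qquad\kappa_k\in{\rm span}(n_1,\ldots,n_k).
\end{equation}
Define $z_{kj}=\sigma_0\delta_{j0}+\sqrt\alpha\bra n_kU_j\ket$, and let $\hat\cK c=\alpha^{-1/2}\sum_jc_jU_j$, a map of norm at most $\alpha^{-1/2}$. Since $c_{kj}=\sigma_0\delta_{j0}+\alpha\bra n_k\,Ye_j\ket$, we obtain
\begin{equation}\label{eq:emp}
\begin{gathered}
c_k=z_k+\alpha\bra n_kw\ket+o(1),\qquad z_k\cdot z_l=\sigma_0^2+\alpha\bra n_kn_l\ket,\\
\hat\cK z_k=n_k,\qquad\hat\cK c_k=\kappa_k+o(1).
\end{gathered}
\end{equation}
The errors are in the Euclidean norm and in $\|\cdot\|_p$, respectively.

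\subsection{Reduction to a Single Example}

A {\em grid model} is the recursion (\ref{eq:grid}) with deterministic coefficients, driven by one copy of $(y,\mbox{visits},w_0,\ldots,w_K)$. Each block is decided by the sign at its start, subject to the cap. Take the coefficients realized in the true run. Then every example without an exceptional visit follows this recursion exactly.

We claim that empirical averages agree with expectations in this grid model, up to $o(1)$, for the following observables:
\begin{itemize}
\item $yn_k$, $\ n_kn_l$, and $n_k\,\lambda\cdot w$, uniformly in $|\lambda|=1$;
\item indicators of events given by at most three linear inequalities in $(y,w,n_1,\ldots,n_K)$, uniformly over such events.
\end{itemize}
Restrict to $\nu\le L$, and clip $y$ and $\lambda\cdot w$ at $\pm L$. As all coefficients vary, the resulting bounded functions are described by a bounded number of polynomial inequalities. They thus form a class of finite VC dimension \cite{GJ}, and obey a uniform law of large numbers as $N\to\infty$.

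For fixed $\cS$, apply the bounded-differences inequality in the $w$'s, given $y$ and the visits. The supremum of the deviations exceeds its conditional mean by more than $CL^2\sqrt{h_\delta}$ with probability at most $e^{-2h_\delta p}$. This survives the union over $\cS$. By H\"older's inequality, the truncation and the exceptional examples contribute at most $C(L^{-2}+\varrho_\delta)^{1/4}$. Letting $L\to\infty$ slowly as $\delta\to0$ proves the claim.

Next, in the grid model, condition on $y$ and the visits. There are at most $2^\nu$ sign patterns for the visited blocks. Each occurs when the corresponding $\omega_l$ lie in a translated orthant. By (\ref{eq:anti}) each $\omega_l$ has variance at least $c^2$. So the conditional mean of $n_k$ is $C\nu2^\nu$-Lipschitz in a shift of $\omega_l$, and does not depend on that shift unless $l<k$ and block $l$ is visited. Gaussian integration by parts gives
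\begin{equation}\label{eq:ibp}
\alpha\E[n_kw]=\delta\sum_{l<k}r_{kl}c_l,\qquad|r_{kl}|\le C,\qquad|r_{k+1,l}-r_{kl}|\le C\delta\quad(l<k).
\end{equation}
The last bound holds because the difference requires visits in both blocks $l$ and $k$. (If the covariance is singular, add small independent noise to the $\omega_l$ and pass to a subsequential limit.)

By the claim, (\ref{eq:emp}) becomes $c_k=z_k+\delta\sum_lr_{kl}c_l+o(1)$. Applying $\hat\cK$ gives $\kappa_k=n_k+\delta\sum_lr_{kl}\kappa_l+o(1)$. Solving this discrete Volterra equation,
\begin{equation}\label{eq:kap}
\kappa_k=\sum_{l\le k}\Gamma_{kl}(n_l-n_{l-1})+o(1),\qquad\Gamma_{kl}=1+\delta\sum_{l\le j<k}r_{kj}\Gamma_{jl}.
\end{equation}
By the claim again, (\ref{eq:kap}) holds in probability in the grid model. Moreover $R_k=R_0+\alpha\E[yn_k]+o(1)$, and $\omega_k-\delta\sum_lr_{kl}\omega_l$ has covariance $\sigma_0^2+\alpha\E[n_kn_l]+o(1)$.

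Take any sequence of grid models with $\delta\to0$ for which these errors tend to zero. By (\ref{eq:mod}) and (\ref{eq:ibp}), along a subsequence $R$, $\Gamma$ and the covariance of $\omega$ converge uniformly, and $r(t,\cdot)$ converges weakly for each $t$. The limit $r$ is bounded and Lipschitz in $t$. The limit $\omega$ is continuous, with variance at least $c^2$.

Visits in a block are independent of the variables at its start. So the error in (\ref{eq:kap}) tends to zero in probability at all visited blocks simultaneously. There are finitely many visits, and ties have probability zero in the limit. The finite-dimensional laws therefore converge to those of (\ref{eq:process}).

As $n\le\nu$, the moment relations pass to the limit and give the first two conditions in (\ref{eq:sc}). Multiplying (\ref{eq:ibp}) by $c_j$ gives, in the limit,
\[
\alpha\E[n(t)\omega(t')]=\int_0^tr(t,u)\,\E[\omega(u)\omega(t')]\,du\qquad\mbox{for all }t'\le t_*,
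\]
which is the third condition. Thus a solution exists, and every limit point of the grid models is a solution. Once uniqueness is known, the convergence in Proposition \ref{pr:limit} follows.

\subsection{Uniqueness}

For any solution, Lemma \ref{le:shift} gives ${\rm Var}\,\omega(t)\ge c$. A sole visit in $[0,t_*]$ is therefore a correction with probability at least $c$. Restricting to this event, Lemma \ref{le:shift} gives, for $0=u_0<u_1<\dots<u_k$,
\begin{equation}\label{eq:nondeg}
{\rm Var}\sum_{i=1}^k\lambda_i\omega(u_i)\ge c\Big(\sum_i\lambda_i\Big)^2+c\sum_i(u_i-u_{i-1})\Big(\sum_{j\ge i}\lambda_j\Big)^2 .
\end{equation}
So the covariance matrix $\Sigma$ of the $\omega(u_i)$ is at least $c\gamma$ times the identity, where $\gamma=\min\{1,u_2-u_1,\ldots,u_k-u_{k-1}\}$.

Given $y$ and the visits $u_1,\ldots,u_k$, each pattern of corrections has a probability that is a sum of orthant probabilities $O(b,\Sigma)$, with at most $2^k$ orthants in all. The thresholds $b$ are linear in $R$ and $\Gamma$. Derivatives of $O$ in $b$ of order $l=1,2,3$ are at most $C\gamma^{-(l-1)/2}$. Indeed, split off from $\Sigma$ an independent noise of variance $c\gamma/2$. The first derivative is bounded by a one-dimensional density of the remainder, and the others fall on the density of that noise. By the heat equation, a derivative in $\Sigma$ counts as two derivatives in $b$.

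Integration by parts gives $\alpha\Pi n(t)=\int_0^t\hat r(t,u)\omega(u)du$, where
\[
\hat r(t,u)\,du=\alpha\,\E\sum_i\delta_{u_i}(du)\,\partial_{b_i}\E[n(t)\,|\,y,\mbox{visits}]
\]
and $\partial_{b_i}$ differentiates with respect to a shift of $\omega(u_i)$. Inequality (\ref{eq:nondeg}) extends from sums to integrals, and shows that $r(t,\cdot)=\hat r(t,\cdot)$ almost everywhere.

Now take two solutions. Let $\varepsilon(t)$ be the sum of the suprema, over times up to $t$, of their differences in $R$, in the covariance of $\zeta$, and in $r(t',\cdot)$ measured in $L^1$. By the Volterra equations, $\Gamma$ and the covariance of $\omega$ differ by at most $C\varepsilon(t)$ up to time $t$.

Interpolate linearly between the two pairs $(b,\Sigma)$. Given $y$ and $k\ge1$ visits in $[0,t]$, the orthant probabilities and their first derivatives differ by at most
\[
C^k(1+|y|)\min\{1,\varepsilon(u_k)/\gamma\}.
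\]
For $k\ge2$, integration over $u_1<\dots<u_{k-1}$ bounds the last factor by
\[
\frac{C^k}{(k-2)!}\,\varepsilon(u_k)\log\big(2+1/\varepsilon(u_k)\big).
\]
For $k=1$ we have $\gamma=1$. Summing over patterns and over $k$, in (\ref{eq:sc}) and in the formula for $\hat r$, we arrive at
\[
\varepsilon(t)\le C\int_0^t\varepsilon(u)\log\big(2+1/\varepsilon(u)\big)\,du .
\]
Osgood's lemma gives $\varepsilon\equiv0$. This completes the proof of Proposition \ref{pr:limit}.\qed

\begin{thebibliography}{99}
\bibitem{CS} A.C.C. Coolen and D. Saad, Dynamics of learning with restricted training sets I: general theory, arXiv:cond-mat/9909402 (1999).
\bibitem{HC} J.A.F. Heimel and A.C.C. Coolen, Supervised learning with restricted training sets: a generating functional analysis, arXiv:cond-mat/0102272 (2001).
\bibitem{CCM} M. Celentano, C. Cheng and A. Montanari, The high-dimensional asymptotics of first order methods with random data, arXiv:2112.07572 (2021).
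\bibitem{FW} Z. Fan and L. Wang, High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models, arXiv:2601.21093 (2026).
\bibitem{Ros} F. Rosenblatt, {\em Principles of Neurodynamics} (Spartan, 1962).
\bibitem{Nov} A.B.J. Novikoff, On convergence proofs on perceptrons, {\em Proc. Symp. Math. Theory of Automata} {\bf 12}, 615 (1962).
\bibitem{HL} P. H\'ebraud and F. Lequeux, {\em Phys. Rev. Lett.} {\bf 81}, 2934 (1998).
\bibitem{SOB} P. Sollich, J. Olivier and D. Bresch, Aging and linear response in the H\'ebraud--Lequeux model for amorphous rheology, arXiv:1611.06681 (2016).
\bibitem{PP} R.G. Palmer and C.M. Pond, {\em J. Phys. F} {\bf 9}, 1451 (1979).
\bibitem{EBBM} P.R. Eastham, R.A. Blythe, A.J. Bray and M.A. Moore, {\em Phys. Rev. B} {\bf 74}, 020406 (2006).
\bibitem{Hor} H. Horner, {\em Eur. Phys. J. B} {\bf 60}, 413 (2007).
\bibitem{MW} M. M\"uller and M. Wyart, {\em Annu. Rev. Condens. Matter Phys.} {\bf 6}, 177 (2015).
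\bibitem{FSU} S. Franz, A. Sclocchi and P. Urbani, Critical jammed phase of the linear perceptron, arXiv:1902.08243 (2019).
\bibitem{KW} R. Khardon and G. Wachman, Noise tolerant variants of the perceptron algorithm, {\em J. Mach. Learn. Res.} {\bf 8}, 227 (2007).
\bibitem{AT} R.J. Adler and J.E. Taylor, {\em Random Fields and Geometry} (Springer, 2007), chapters 1 and 2.
\bibitem{Str} M. Struwe, {\em J. Differential Geom.} {\bf 28}, 485 (1988).
\bibitem{Bol} E. Bolthausen, {\em Commun. Math. Phys.} {\bf 325}, 333 (2014).
\bibitem{BM} M. Bayati and A. Montanari, {\em IEEE Trans. Inf. Theory} {\bf 57}, 764 (2011).
\bibitem{GJ} P.W. Goldberg and M.R. Jerrum, {\em Machine Learning} {\bf 18}, 131 (1995).
\end{thebibliography}

\end{document}
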